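# Pure Differentially Private Summation within Sampling Error from log log n Anonymous Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker showed that $n$ bits can be summed in the shuffled model, with pure differential privacy and constant error, using $O(\log n)$ bits per user. They also showed that error $n^{1/2-\Omega(1)}$ already costs $\Omega(\sqrt{\log n})$ bits. When the users are a sample from a population, however, a sum $S$ carries a sampling error of about $\sqrt S$ before any noise is added. We ask how much communication is needed to match the Laplace mechanism up to this error. For every fixed $\epsilon$, the answer is $(1\pm o(1))\log_2\log_2 n$ bits.

- We give an $\epsilon$-differentially private protocol with this worst-case communication. Its output is unbiased, and its variance is at most $1+o(1)$ times that of the central Laplace mechanism, plus $o(S)$. The same holds for inputs in $[0,1]$.
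- We prove that fewer bits do not suffice even to approximate $S+1$ within a polylogarithmic factor. More generally, a factor-$K$ approximation takes $(1\pm o(1))\log_2(\log n/\log K)\pm O_\epsilon(1)$ bits.

The privacy proof rests on an exchange inequality, which turns identities between multisets of messages into likelihood-ratio bounds valid for every output of the shuffler.

## 1 Introduction

Differential privacy (DP) [DMNS06] can be enforced by a trusted curator (the *central* model) or by each user separately (the *local* model [KLN+08]). For summing $n$ bits, the first allows constant error and the second forces error of order $\sqrt n$ [BNO08, CSS12]. The *shuffled* model [BEM+17, CSU+19, EFM+19] lies between them. Each user sends several messages, and the analyzer sees all the messages but not their senders.

**Pure-DP Summation.** Under *pure* DP, the privacy guarantee has no failure probability. Pure protocols with one message per user are no stronger than local ones [BC20]. Ghazi et al. [GGK+20] obtained constant error with $O_\epsilon(\log n)$ one-bit messages. Cheu and Yan [CY21] approached the error of the discrete Laplace mechanism, which is optimal in the central model [GRS09], using polynomial communication. Ghazi, Kumar and Manurangsi [GKM23] did so with $O_\epsilon(\log n)$ bits in expectation. On the negative side, error $n^{1/2-\Omega(1)}$ requires $\Omega_\epsilon(\sqrt{\log n})$ bits in the worst case [GGK+20].

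**Sampling Error.** That lower bound is proved on uniformly random inputs, where the sum $S$ is about $n/2$. It therefore concerns protocols whose error is far below $\sqrt S$. An analyst estimating the prevalence of a rare condition has no use for such precision, because the sample itself fluctuates by $\sqrt S$. The local model's error of $\sqrt n$ may still swamp $S$. The guarantee this analyst needs lies between the two, and the known lower bound does not address it.

**Question 1.** *How many bits per user does a pure-DP shuffled protocol need if, on every input, its error may exceed that of the Laplace mechanism only by the sampling error $\sqrt S$?*

Input-dependent error has been studied for shuffled protocols under approximate DP [HLY21, DLF+24]. We know of no earlier work on Question 1. The protocols above give $O_\epsilon(\log n)$ bits, and no superconstant lower bound appears to have been known.

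### 1.1 Main Results

Throughout, $\epsilon>0$ is fixed, logarithms are to base 2, and $S$ is the sum of the inputs. The variance of the discrete Laplace mechanism is
$$\sigma^2(\epsilon)=\frac{2e^{-\epsilon}}{(1-e^{-\epsilon})^2}=\frac1{2\sinh^2(\epsilon/2)}\le\frac2{\epsilon^2}.$$

**Theorem 2 (Binary Summation).** *There is an $\epsilon$-DP shuffled protocol for binary summation in which every user sends at most $(1+o(1))\log\log n$ bits, and whose output is unbiased with variance at most $(1+o(1))\sigma^2(\epsilon)+o(1)\cdot S$.*

For real inputs, constant additive error needs $\Omega(\log n)$ bits even without privacy, as noted in [GGK+20]. Up to sampling error, reals cost no more than bits.

**Theorem 3 (Real Summation).** *Theorem 2 holds for inputs in $[0,1]$, with $2/\epsilon^2$ in place of $\sigma^2(\epsilon)$.*

This communication is optimal, including the leading constant, even for a much easier task. Call a protocol a *$K$-approximation* if, on every binary input, its output lies in $[(S+1)/K,\,K(S+1)]$ with probability at least $2/3$.

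**Theorem 4 (Communication Lower Bound).** *Every $\epsilon$-DP shuffled $K$-approximation with $K\le 2^{(\log n)^{o(1)}}$ has communication at least $(1-o(1))\log\log n$.*

Both bounds extend to larger errors.

**Theorem 5 (Trade-off).** *There is $K_0=K_0(\epsilon)$ such that, for large $n$ and $K_0\le K\le\sqrt n$, the least communication of an $\epsilon$-DP shuffled $K$-approximation is*
$$(1\pm o(1))\log\frac{\log n}{\log K}\pm O_\epsilon(1),$$
*where $o(1)$ vanishes as $\log n/\log K\to\infty$. The same communication suffices for an unbiased estimate with standard deviation $O_\epsilon(\sqrt{KS}+K)$.*

All results concern one-round protocols with a common randomizer and private coins, as in the main theorems of [GGK+20]. The lower-order terms decay slowly, and we make no claim of practicality.

### 1.2 Implications

**Shuffled vs Central Estimation.** If the inputs are i.i.d. $\mathrm{Ber}(\theta)$, the central discrete Laplace mechanism estimates $\theta$ with mean squared error $\mathcal E(\theta)=\theta(1-\theta)/n+\sigma^2(\epsilon)/n^2$.

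**Corollary 6.** *With $(1+o(1))\log\log n$ bits per user, an $\epsilon$-DP shuffled protocol attains mean squared error $(1+o(1))\mathcal E(\theta)$, uniformly over $\theta\in[0,1/2]$. Attaining even $2^{(\log n)^{o(1)}}\mathcal E(\theta)$ on this range requires $(1-o(1))\log\log n$ bits.*

**A Jump at the Square Root.** Consider the goal of expected error $O_\epsilon(S^\beta+1)$ for a fixed $\beta>0$. For $\beta<1/2$ it costs $\Omega(\sqrt{\log n})$ bits by [GGK+20]. For every $\beta\in[1/2,1)$, Theorems 2 and 4 show that it costs $(1\pm o(1))\log\log n$ bits, which is exponentially less.

**Local vs Shuffled Protocols at Constant Communication.** A local protocol cannot tell $S=0$ from $S=o(\sqrt n)$ [BNO08]. By Theorem 5, for every fixed $\chi>0$, a constant number of shuffled bits tells $S=0$ from $S\ge n^\chi$. Shuffling thus gives a polynomial advantage under pure DP even when communication does not grow with $n$.

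**Pure vs Approximate Protocols.** Under approximate DP with $\delta=1/\mathrm{poly}(n)$, one bit per user gives an $O_\epsilon(\sqrt{\log n})$-approximation [CSU+19]. Theorem 4 separates the two notions on this coarse task. Under pure DP, a single user must be able to send about as many bits as Morris's counter [Mor78] uses to store the whole answer.

### 1.3 Overview of Techniques

**The Protocol.** Each symbol has an integer weight, and the analyzer adds up the weights it receives. As in [BBGN19, GGK+20], a user sometimes ignores its input and draws its messages from a fixed *cover* distribution. In [GGK+20] the cover adds error, so it is used with probability about $1/n$. Our cover almost always has total weight zero. It can therefore be used with a much larger probability $\gamma$, at a cost of about $\gamma S$ in variance.

The cover must nevertheless hide multisets of nonzero weight. Suppose such a multiset is a convex combination of cover multisets. Suppose also that all of these are common and have weight zero, except for one with probability about $1/n$ and coefficient $1/D$. The AM–GM inequality suggests a loss of only $n^{1/D}$, so we want $D\approx\log n$. Using weights $(-d)^j$, we reach $D=d^{s-1}=s^{(1-o(1))s}$ with about $s$ messages over about $s$ symbols.

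AM–GM compares the *values* of generating polynomials, whereas privacy concerns their *coefficients*. Theorems of Pólya and Handelman [Han85] connect the two for sufficiently high powers, but our power is limited by $n$. Lemma 15 gives the quantitative connection we need. Its proof compares sampling with and without replacement, as in finite de Finetti theorems [DF80].

The Laplace noise is split into negative binomial shares, following [BBGN20, GKMP20]. Truncating these shares was proposed in [GKM23], where its analysis was left open. Lemma 13 supplies the estimate we need. The trade-off uses privacy amplification by subsampling [KLN+08].

**The Lower Bound.** We start from the moment generating function (MGF) condition of [GGK+20] and, as they do, apply linear programming duality. Their next step uses that an accurate protocol has nearly disjoint message distributions on inputs 0 and 1. That is false for our task.

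Instead, we show that every multiset a 1-user sends often has a small multiple that the 0-users could have sent. The analyzer then learns essentially only the counts of these multisets modulo small integers. At some scale of $S$ these residues are already mixed, and the remaining multisets have not yet appeared. Two far-apart sums at that scale look alike. Cramer's rule bounds the moduli, and our protocol nearly attains that bound. See [AV97] for related extremal matrices.

### 1.4 Organization

Section 2 fixes the model. Section 3 gives the protocol and Section 4 the lower bound. Section 5 treats real inputs and population estimates, and Section 6 lists open questions. Two short proofs are in Appendix A.

## 2 Preliminaries

**Definition 7 (Protocols).** Each of $n$ users applies the same randomizer to its input, using private coins, and sends at most $m$ messages from an alphabet of size $k\ge2$. The *communication* is $m\log k$. The analyzer receives the *view*, the vector in $\mathbb Z_{\ge0}^k$ counting how often each symbol was sent.

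Rounding $\log k$ up to an integer affects none of our results.

**Definition 8 (Pure DP).** A protocol is *$\epsilon$-DP* if changing one input changes the probability of each view by a factor of at most $e^\epsilon$.

We write $\mathrm{SD}$ for total variation distance. We identify a finitely supported distribution $Q$ on $\mathbb Z^k$ with the Laurent polynomial $\sum_{\mathbf b}Q(\mathbf b)z^{\mathbf b}$, so that independent sums correspond to products. We write $P\preceq P'$ if $P'-P$ has nonnegative coefficients. Multiplication by a polynomial with nonnegative coefficients preserves this order.

**Observation 9.** *If $E\ge1$ and $|\hat S-S|\le S/2+E$, then $\hat S+E+1$ lies in $[S/2+1,\ 3S/2+2E+1]$, and hence within a factor $3E$ of $S+1$.*

## 3 Summation Protocol with Doubly Logarithmic Communication

All our upper bounds come from the following statement about integer inputs.

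**Theorem 10.** *For every $\epsilon>0$ there is $s_0$ with the following property. Let $s\ge s_0$ and $n\ge s^3$ be integers, let $d=\lceil s/\log s\rceil$, and let $1\le g\le\sqrt d$ be an integer. Let $A\ge1$ satisfy*
$$n^{d^{1-s}}\le 2A.\tag{1}$$
*Then there is an $\epsilon$-DP protocol for inputs $x_i\in\{0,\dots,g\}$ that uses at most $s+2+6d$ messages per user over $s+2$ symbols. Its output $\hat S$ is unbiased and, for some $\eta=O_\epsilon(1/s)$,*
$$\operatorname{Var}\hat S\le(A-1+\eta A)\sum_ix_i^2+(1+\eta)A^2\sigma^2(\epsilon/g).\tag{2}$$

*Proof of Theorem 2 and the upper bound in Theorem 5.* Given $1\le A\le\sqrt n$, put $\Lambda=\log n/\log(2A)$. Take the least $s\ge s_0$ with $d^{s-1}\ge\Lambda$. Then (1) holds, and $n\ge s^3$ for large $n$.

Both $\log(d^{s-1})$ and the communication $(s+2+6d)\log(s+2)$ are $(1+o(1))s\log s$. By minimality of $s$, the communication is $(1+o(1))\log\Lambda+O_\epsilon(1)$.

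Set $g=1$, so that $\sum_i x_i^2=S$. For $A=1$ we have $s\to\infty$, and (2) gives Theorem 2. For general $A$, the variance is $O_\epsilon(AS+A^2)$. Chebyshev's inequality then gives $|\hat S-S|\le S/2+O_\epsilon(A)$ with probability at least $2/3$. By Observation 9, taking $A=K/K_0$ for a large enough $K_0(\epsilon)$ gives a $K$-approximation. With this choice, $\Lambda=O_\epsilon(\log n/\log K)$. ∎

In the rest of this section, $s$ is sufficiently large in terms of $\epsilon$.

### 3.1 The Protocol

The $k=s+2$ symbols are $0,1,\dots,s,*$, with unit vectors $\mathbf e_0,\dots,\mathbf e_s,\mathbf e_*$. Let $\mathbf 1$ be the all-ones vector. Define a linear *weight* $w:\mathbb Z^k\to\mathbb Z$ by
$$w(\mathbf e_j)=(-d)^j,\qquad w(\mathbf e_*)=-\sum_{j=0}^s(-d)^j,$$
so that $w(\mathbf 1)=0$.

The *size* of a vector is the sum of its coordinates. A *bundle* is an integer vector of size at most $k+3d+1$ whose coordinate 0 is at least $-d$ and whose other coordinates are nonnegative. A fixed padding will make coordinate 0 nonnegative too.

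The *rare* bundles are
$$\mathbf t_{j,a}=\mathbf 1+a\mathbf e_j\quad(0\le j\le s),\qquad \mathbf t_{0,-a}=\mathbf 1-a\mathbf e_0,\qquad\text{for }1\le a\le d-1.$$
The next lemma, proved in Section 3.3, says that copies of a rare bundle can be regrouped as in a carry.

**Lemma 11.** *There is a set $\mathcal N$ of at most $s^4$ bundles of weight zero such that, for all $1\le a\le d-1$:*

1. *for $0\le j\le s-2$, the vector $d^2\mathbf t_{j,a}-\mathbf t_{j+2,a}$ is a sum of exactly $d^2-1$ elements of $\mathcal N$;*
2. *the vector $d\,\mathbf t_{0,-a}-\mathbf t_{1,a}$ is a sum of exactly $d-1$ elements of $\mathcal N$.*

*Elements may repeat in these sums.*

The *cover distribution* $W$ gives each rare bundle with first index $j$ probability $1/(ns^4d^{2j})$. It spreads the remaining mass, which is at least $1/2$, uniformly over $\mathcal N$. Since $d\le s$,
$$\mathbb E_W[w^2]=(s+2)\sum_{a=1}^{d-1}\frac{a^2}{ns^4}\le\frac1n.\tag{3}$$

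The remaining parameters are
$$\gamma=\frac1s,\qquad p=\frac{1-\gamma}A,\qquad \epsilon'=\epsilon-\frac1s,\qquad\alpha=e^{-\epsilon'/g},\qquad M=\lfloor d/2\rfloor.$$
Define $f_0=1$ and $(a+1)f_{a+1}=\alpha(a+1/n)f_a$. Up to normalization, $(f_a)_{a\ge0}$ is the negative binomial distribution with mean $\alpha/(n(1-\alpha))$ and variance $\alpha/(n(1-\alpha)^2)$. Let $\nu$ be this distribution conditioned on $a<M$.

> **Algorithm 1: Randomizer on input $x$.**
> 1. With probability $\gamma$, draw $\mathbf B\sim W$. With probability $p$, set $\mathbf B=\mathbf 1+x\mathbf e_0$. With the remaining probability, set $\mathbf B=\mathbf 1$.
> 2. Independently draw $Z,Z'\sim\nu$.
> 3. Send the multiset with count vector $\mathbf B+(2d+Z-Z')\mathbf e_0$.

> **Algorithm 2: Analyzer on view $\mathbf v$.**
> Return $\hat S=\big(w(\mathbf v)-2dn-\gamma n\,\mathbb E_W[w]\big)/p$.

The vector in Step 3 is nonnegative and has size at most $k+6d$, as required.

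### 3.2 Accuracy and Privacy Analysis

Let $u=z_0$, and let $\Phi(u)$ be the polynomial of the total noise $\sum_i(Z_i-Z_i')$. On input $x$, the bundle $\mathbf B$ has distribution
$$Q_x=\gamma W+(1-\gamma-p)z^{\mathbf 1}+p\,z^{\mathbf 1}u^x.\tag{4}$$
The view therefore has distribution $u^{2dn}\,\Phi\prod_iQ_{x_i}$. The main lemma says that a user is hidden by any large group of users who share an input.

**Lemma 12.** *For all $x,x',y\in\{0,\dots,g\}$ and every integer $N\ge n/s$,*
$$Q_x\,Q_y^{N-1}\Phi\preceq e^\epsilon\,Q_{x'}\,Q_y^{N-1}\Phi.$$

*Proof of Theorem 10.*

**Proof of accuracy.** On input $x$, write $w(\mathbf B)=xI+\xi$. Here $I\sim\mathrm{Ber}(p)$ indicates the second branch of Step 1, while $\xi$ equals $w(\mathbf B)$ in the first branch and zero otherwise. This shows that $\hat S$ is unbiased.

We have $I\xi=0$. Since $\xi$ is an integer, (3) gives $|\mathbb E\xi|\le\mathbb E\xi^2\le\gamma/n$. Hence
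$$\operatorname{Var}w(\mathbf B)\le\mathbb E(w(\mathbf B)-px)^2=p(1-p)x^2-2px\,\mathbb E\xi+\mathbb E\xi^2\le p(1-p)x^2+\frac{3g}{sn}.$$
Conditioning on $a<M$ cannot increase the second moment, so $2n\operatorname{Var}Z\le(1+1/n)\sigma^2(\epsilon'/g)$. Therefore
$$\operatorname{Var}\hat S\le\Big(\frac1p-1\Big)\sum_ix_i^2+\frac1{p^2}\Big(\frac{3g}s+\Big(1+\frac1n\Big)\sigma^2(\epsilon'/g)\Big).$$
Three estimates now give (2):

- $1/p\le(1+2/s)A$.
- $\sigma^2(\epsilon/g)\ge g^2\sigma^2(\epsilon)$, by convexity of $\sinh$.
- $\sigma^2(\epsilon'/g)\le(1+O_\epsilon(1/s))\,\sigma^2(\epsilon/g)$, because $|(\ln\sigma^2)'(t)|=\coth(t/2)\le1+2/t$.

**Proof of privacy.** Suppose one input changes from $x$ to $x'$. Let $y$ be a most common input among the other users, held by $N-1$ of them. Then $N\ge n/(g+1)\ge n/s$. Multiplying Lemma 12 by $u^{2dn}$ and by the polynomials of the remaining users gives $\epsilon$-DP. ∎

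Lemma 12 follows from two facts. First, the truncated noise hides a unit shift, up to a very small multiple of a long shift. This is proved in Appendix A.

**Lemma 13.** *$\alpha u\,\Phi\preceq\Phi+\alpha^Mu^M\Phi$, and the same holds with $u^{-1}$ in place of $u$.*

Second, the cover hides long shifts at a moderate cost. This is proved in Section 3.3.

**Lemma 14.** *For $y\in\{0,\dots,g\}$, $N\ge n/s$ and $0<|a|<d$, we have $z^{\mathbf 1}u^aQ_y^{N-1}\preceq4s^8A\,Q_y^N$.*

*Proof of Lemma 12.* If $x>x'$, applying Lemma 13 a total of $x-x'$ times gives
$$u^x\Phi\preceq\alpha^{-(x-x')}u^{x'}\Phi+\sum_{i=1}^{x-x'}\alpha^{M-i}u^{x-i+M}\Phi.$$
If $x<x'$, the mirror inequality holds, with exponents $x+i-M$ in the sum. We have $g<M$, $M+g\le d$ and $\alpha^{-g}=e^{\epsilon'}$. Thus, in all cases,
$$u^x\Phi\preceq e^{\epsilon'}\Big(u^{x'}+\alpha^M\sum_{0<|a|<d}u^a\Big)\Phi.$$
Put $U=Q_y^{N-1}\Phi$. Only the last term of (4) depends on $x$, and $pA\le1$. So Lemma 14 gives, for all $x,x'$,
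$$Q_xU\preceq e^{\epsilon'}Q_{x'}U+\delta\,Q_yU,\qquad\text{where }\delta=8s^9e^{\epsilon'}\alpha^M.\tag{5}$$
Since $\alpha^M\le\exp(-\epsilon'\lfloor d/2\rfloor/\sqrt d)$ decays faster than any power of $s$, we have $1-\delta\ge e^{-1/s}$.

Taking $x=y$ in (5) and rearranging gives $Q_yU\preceq\frac{e^{\epsilon'}}{1-\delta}Q_{x'}U$. Substituting this into (5) for general $x$ gives
$$Q_xU\preceq\frac{e^{\epsilon'}}{1-\delta}\,Q_{x'}U\preceq e^\epsilon Q_{x'}U.\qquad∎$$

### 3.3 Exchanges and Carries: Proof of Lemma 14

#### 3.3.1 An Exchange Inequality

Fix a finitely supported distribution $Q$ on $\mathbb Z^k$ and an integer $N\ge1$. For $\mathbf b\in\operatorname{supp}Q$, let $\kappa(\mathbf b)$ be the least number such that
$$z^{\mathbf b}Q^{N-1}\preceq\kappa(\mathbf b)\,Q^N.$$
Since $Q(\mathbf b)z^{\mathbf b}\preceq Q$, we always have $\kappa(\mathbf b)\le1/Q(\mathbf b)$.

**Lemma 15.** *Let $\mathbf b,\mathbf b'\in\operatorname{supp}Q$ and $2\le h\le N$. Suppose that $h\mathbf b=\mathbf b'+\mathbf b_2+\dots+\mathbf b_h$, where $Q(\mathbf b_i)\ge\pi>0$ for $2\le i\le h$. Then*
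$$\kappa(\mathbf b)\le\frac h{NQ(\mathbf b)}+\frac{\kappa(\mathbf b')^{1/h}}\pi.$$

*Proof.* Let $\mathbf B_1,\dots,\mathbf B_N$ be i.i.d. from $Q$. For an attainable value $\mathbf v$ of their sum, let $\Pr_{\mathbf v}$ denote probability conditioned on that value. By Bayes' rule,
$$\kappa(\mathbf b)=\max_{\mathbf v}\frac{\Pr_{\mathbf v}[\mathbf B_1=\mathbf b]}{Q(\mathbf b)}.$$
For $\mathbf y_1,\dots,\mathbf y_h\in\operatorname{supp}Q$, the ratio
$$\frac{\Pr_{\mathbf v}[\mathbf B_1=\mathbf y_1,\dots,\mathbf B_h=\mathbf y_h]}{Q(\mathbf y_1)\cdots Q(\mathbf y_h)}=\frac{\Pr[\sum_{i>h}\mathbf B_i=\mathbf v-\sum_i\mathbf y_i]}{\Pr[\sum_i\mathbf B_i=\mathbf v]}$$
depends on the $\mathbf y_i$ only through their sum. It is therefore equal for $(\mathbf b,\dots,\mathbf b)$ and $(\mathbf b',\mathbf b_2,\dots,\mathbf b_h)$, which gives
$$\frac{\Pr_{\mathbf v}[\mathbf B_1=\dots=\mathbf B_h=\mathbf b]}{Q(\mathbf b)^h}\le\frac{\Pr_{\mathbf v}[\mathbf B_1=\mathbf b']}{Q(\mathbf b')\pi^{h-1}}\le\frac{\kappa(\mathbf b')}{\pi^h}.\tag{6}$$

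Let $C$ be the number of indices $i$ with $\mathbf B_i=\mathbf b$. The $\mathbf B_i$ are exchangeable under $\Pr_{\mathbf v}$. Together with Jensen's inequality, this gives
$$\Pr_{\mathbf v}[\mathbf B_1=\dots=\mathbf B_h=\mathbf b]=\mathbb E_{\mathbf v}\prod_{i=0}^{h-1}\frac{C-i}{N-i}\ge\mathbb E_{\mathbf v}\Big(\frac{C-h}N\Big)_+^h\ge\Big(\Pr_{\mathbf v}[\mathbf B_1=\mathbf b]-\frac hN\Big)_+^h.$$
Combine this with (6), take $h$-th roots, and maximize over $\mathbf v$. ∎

#### 3.3.2 The Carries

*Proof of Lemma 11.* Define the *blocks*
$$\mathbf c_j=d\mathbf e_j+\mathbf e_{j+1}\quad(0\le j<s),\qquad\mathbf c_s=\mathbf e_0+d\mathbf e_s+(d+1)\mathbf e_*.$$
They sum to $(d+1)\mathbf 1$. The first $s$ blocks have weight zero, so the last does too. Each has size at most $2d+2$.

For part 1, we have $d^2\mathbf e_j-\mathbf e_{j+2}=d\mathbf c_j-\mathbf c_{j+1}$, and hence
$$d^2\mathbf t_{j,a}-\mathbf t_{j+2,a}=(d-1)\sum_{i=0}^s\mathbf c_i+ad\,\mathbf c_j-a\,\mathbf c_{j+1}.$$
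As $a\le d-1$, this is a nonnegative integer combination of blocks. Its size is $(d^2-1)(k+a)$.

Distribute these blocks among $d^2-1$ groups, always adding the next block to a currently smallest group. Each group ends with size at most $k+a+2d+2\le k+3d+1$. The sum of each group is thus a bundle of weight zero, and we put it in $\mathcal N$.

For part 2, we have
$$d\,\mathbf t_{0,-a}-\mathbf t_{1,a}=a(\mathbf 1-\mathbf c_0)+(d-1-a)\mathbf 1.$$
Both $\mathbf 1-\mathbf c_0$ and $\mathbf 1$ are bundles of weight zero, and we add them to $\mathcal N$. In total, $|\mathcal N|\le(s-1)(d-1)(d^2-1)+2\le s^4$. ∎

#### 3.3.3 Iterating the Exchange

*Proof of Lemma 14.* Take $Q=Q_y$, and note that $N\ge s^2\ge d^2$. Since $Q\succeq\gamma W$, every element of $\mathcal N$ has probability at least $\pi=1/(2s^5)$. A rare bundle $\mathbf t$ with first index $j$ has probability at least $1/(ns^5d^{2j})$, so $h/(NQ(\mathbf t))\le s^8d^{2j}$ whenever $h\le d^2$. For large $s$ we also have $(2s^8d^4)^{1/d}\le2$.

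We show by downward induction on $j$ that, for $1\le a\le d-1$,
$$\kappa(\mathbf t_{j,a})\le2s^8d^{2j}\,n^{d^{j+1-s}}.\tag{7}$$
For $j\in\{s-1,s\}$ this follows from $\kappa(\mathbf t)\le1/Q(\mathbf t)$. For $j\le s-2$, Lemma 11(1) and Lemma 15 with $h=d^2$ give
$$\kappa(\mathbf t_{j,a})\le s^8d^{2j}+2s^5\big(2s^8d^{2j+4}\big)^{1/d^2}n^{d^{j+1-s}}\le(s^8+4s^5)\,d^{2j}\,n^{d^{j+1-s}},$$
which proves (7).

Next, Lemma 11(2), Lemma 15 with $h=d$, and (7) for $j=1$ give
$$\kappa(\mathbf t_{0,-a})\le s^8+2s^5(2s^8d^2)^{1/d}\,n^{d^{1-s}}\le2s^8n^{d^{1-s}}.$$
By (1), we conclude that $\kappa(\mathbf t_{0,a})\le4s^8A$ for all $0<|a|<d$. ∎

## 4 Lower Bound for Approximate Counting

The following theorem implies Theorem 4 and the lower bound in Theorem 5.

**Theorem 16.** *Let $K\ge2$. If an $\epsilon$-DP protocol with communication $\ell=m\log k$ is a $K$-approximation, then $\log n/\log K=O_\epsilon(2^{\ell+o(\ell)})$.*

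Pad each user's output to exactly $m$ messages with a new blank symbol. The padded and original views determine each other. Each output now lies in
$$\Delta=\{\mathbf y\in\mathbb Z_{\ge0}^{k+1}:\textstyle\sum_iy_i=m\}.$$
Let $\mu_0$ and $\mu_1$ be the output distributions on inputs 0 and 1, and put
$$L=|\Delta|=\binom{m+k}m,\qquad D=m^{\min(m,k+1)}.$$

Privacy enters only through the following known lemma. It is obtained by comparing the MGFs of the views on two neighboring inputs and cancelling the factors of the other users.

**Lemma 17 ([GGK+20]).** *In an $\epsilon$-DP protocol, $\mathbb E_{\mathbf y\sim\mu_1}e^{\langle\boldsymbol\tau,\mathbf y\rangle}\le e^\epsilon\,\mathbb E_{\mathbf y\sim\mu_0}e^{\langle\boldsymbol\tau,\mathbf y\rangle}$ for all $\boldsymbol\tau\in\mathbb R^{k+1}$.*

Our main lemma finds two far-apart sums that the analyzer cannot distinguish.

**Lemma 18.** *Let $K\ge2$ be an integer and let $R=(100KLD)^4$. Suppose the protocol is $\epsilon$-DP and*
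$$n^{1/(8D)}\ge e^\epsilon R^{2L+2}.\tag{8}$$
*Then there are integers $S\ge1$ and $2K^2S\le S'\le n^{1/8}$ such that the views on inputs with $S$ and $S'$ ones are within total variation distance $0.05$.*

*Proof of Theorem 16.* We may round $K$ up to an integer. If (8) held, the valid outputs for $S$ and $S'$ would be disjoint, since $(S'+1)/K>2KS\ge K(S+1)$. The two views would then be at distance at least $1/3$, contradicting Lemma 18. So (8) fails, and taking logarithms gives
$$\frac{\log n}{\log K}=O_\epsilon\big(LD\log(2LD)\big).\tag{9}$$

It remains to bound $LD$. We claim that
$$LD\le\min\{(9k)^m,\ (m+1)^{2k+1}\}.\tag{10}$$
The second bound follows from $L\le(m+1)^k$ and $D\le m^{k+1}$. For the first, if $m\le k+1$, then $L\le(3ek/m)^m$ and $D=m^m$. If $m>k+1\ge3$, then $L\le4^m$ and $D=m^{k+1}\le(k+1)^m$.

Now let $\ell\to\infty$. When $k>\sqrt m$, we have $k\to\infty$, and the first bound in (10) is $2^{\ell+o(\ell)}$. When $k\le\sqrt m$, we have $m\to\infty$, and the second bound is $2^{o(m)}=2^{o(\ell)}$. ∎

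By (9) and (10), a constant-factor approximation over a fixed alphabet needs $(\log n)^{\Omega(1)}$ messages. The growing alphabet in Section 3 is therefore necessary.

### 4.1 Frequent Outputs Have Small Multiples

Let $H=\{\mathbf y\in\Delta:\mu_0(\mathbf y)\ge1/(L\sqrt n)\}$. Then $\mu_0(\Delta\setminus H)\le n^{-1/2}$.

**Lemma 19.** *If $\mu_1(\mathbf y)>2e^\epsilon n^{-1/(2D)}$, then there is an integer $1\le h\le D$ such that $h\mathbf y$ is a sum of exactly $h$ elements of $H$.*

*Proof.* Consider the feasible linear program
$$\text{minimize }\sum_{\mathbf v\notin H}\lambda_{\mathbf v}\quad\text{subject to}\quad\sum_{\mathbf v\in\Delta}\lambda_{\mathbf v}\mathbf v=\mathbf y,\quad\lambda\ge0.$$
Summing coordinates shows that every feasible point has $\sum_{\mathbf v}\lambda_{\mathbf v}=1$.

Take a basic optimal solution. The vectors it uses are linearly independent and vanish outside the support of $\mathbf y$, so their number $r$ is at most $\min(m,k+1)$. Choose $r$ coordinates on which they form a nonsingular matrix, and let $h$ be the absolute value of its determinant. Each column has norm at most $m$, so $1\le h\le D$ by Hadamard's inequality. By Cramer's rule, $h\lambda$ is integral.

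If the optimum is zero, we are done. Otherwise it is at least $1/D$. Duality then gives a vector $\boldsymbol\tau$ such that
$$\langle\boldsymbol\tau,\mathbf y\rangle\ge1/D,\qquad\langle\boldsymbol\tau,\mathbf v\rangle\le0\ \ (\mathbf v\in H),\qquad\langle\boldsymbol\tau,\mathbf v\rangle\le1\ \ (\mathbf v\in\Delta\setminus H).$$
Lemma 17 at $(\tfrac12\ln n)\boldsymbol\tau$ gives $\mu_1(\mathbf y)\,n^{1/(2D)}\le e^\epsilon(1+n^{-1/2}n^{1/2})=2e^\epsilon$, a contradiction. ∎

### 4.2 A Scale That the Analyzer Cannot Resolve

We need one standard estimate, proved in Appendix A. Let $\mathrm{Mult}(t,\mu)$ be the histogram of $t$ independent samples from $\mu$, and let $\boldsymbol\delta_{\mathbf y}$ be the histogram of the single point $\mathbf y$.

**Lemma 20.** *If $\mu(\mathbf y)>0$, then*
$$\mathrm{SD}\big(\mathrm{Mult}(t,\mu)+\boldsymbol\delta_{\mathbf y},\ \mathrm{Mult}(t+1,\mu)\big)\le\frac1{2\sqrt{(t+1)\mu(\mathbf y)}}.$$

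*Proof of Lemma 18.*

**Choosing the scale.** The open intervals $(R^{-2i},R^{-2i+2})$ for $1\le i\le L+1$ are disjoint, so one of them contains no value $\mu_1(\mathbf y)$. For that $i$, let
$$S=R^{2i-1},\qquad F=\{\mathbf y:\mu_1(\mathbf y)\ge R/S\}.$$
Every point outside $F$ has $\mu_1(\mathbf y)\le1/(RS)$. In particular, $F$ is nonempty.

By (8), each $\mathbf y\in F$ has $\mu_1(\mathbf y)\ge R^{-2L}>2e^\epsilon n^{-1/(2D)}$. Let $h_{\mathbf y}\le D$ be the integer from Lemma 19. Fix $\mathbf y^*\in F$ and set
$$S'=S+2K^2S\,h_{\mathbf y^*}.$$
Then $2K^2S\le S'\le3K^2DS\le R^{2L+2}\le n^{1/8}$.

For $T\in\{S,S'\}$, the view on an input with $T$ ones is
$$\mathbf Y_{n-T}+\sum_{\mathbf y}C_{\mathbf y}\,\mathbf y.$$
Here $\mathbf Y_t$ is a sum of $t$ independent samples from $\mu_0$, and $C\sim\mathrm{Mult}(T,\mu_1)$ is independent of it.

**Discarding infrequent outputs.** Replace $\mu_1$ by its conditional distribution $\tilde\mu$ on $F$. This moves the view by at most $TL/(RS)\le3K^2DL/R\le0.01$ in total variation.

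**Reducing to residues.** For $\mathbf y\in F$, let $\bar C_{\mathbf y}=C_{\mathbf y}\bmod h_{\mathbf y}$, and put $|\bar C|=\sum_{\mathbf y}\bar C_{\mathbf y}$. Condition on $C$. By Lemma 19, the vector $\sum_{\mathbf y}(C_{\mathbf y}-\bar C_{\mathbf y})\mathbf y$ is a sum of exactly $T-|\bar C|$ elements of $H$.

For $\mathbf v\in H$ and $t\ge n/2$, Lemma 20 gives $\mathrm{SD}(\mathbf Y_t+\mathbf v,\mathbf Y_{t+1})\le\sqrt L\,n^{-1/4}$. Absorb these $T-|\bar C|$ elements into $\mathbf Y_{n-T}$ one at a time. The total cost is at most $\sqrt L\,n^{-1/8}\le\sqrt L/R\le0.01$. Hence the original view is within $0.02$ of
$$\mathbf Y_{n-|\bar C|}+\sum_{\mathbf y\in F}\bar C_{\mathbf y}\,\mathbf y.\tag{11}$$
Given $\bar C$, the law of (11) does not depend on $T$. It therefore suffices to show that the laws of $\bar C$ for $T=S$ and $T=S'$ are within $0.01$.

**Comparing the residues.** Regard $\bar C$ as an element of the group $\Gamma=\prod_{\mathbf y\in F}\mathbb Z/h_{\mathbf y}\mathbb Z$. Let $C\sim\mathrm{Mult}(S,\tilde\mu)$. Since $S\tilde\mu(\mathbf y)\ge R$ on $F$, two applications of Lemma 20 show that translation by $\boldsymbol\delta_{\mathbf y}-\boldsymbol\delta_{\mathbf y^*}$ moves the law of $\bar C$ by at most $R^{-1/2}$.

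The histogram for $S'$ can be written as $C+E$, where $E\sim\mathrm{Mult}(S'-S,\tilde\mu)$ is independent of $C$. Every value of $E$ satisfies
$$E=\sum_{\mathbf y\in F}E_{\mathbf y}(\boldsymbol\delta_{\mathbf y}-\boldsymbol\delta_{\mathbf y^*})+(S'-S)\,\boldsymbol\delta_{\mathbf y^*}.$$
In $\Gamma$, the last term vanishes and each difference $\boldsymbol\delta_{\mathbf y}-\boldsymbol\delta_{\mathbf y^*}$ has order at most $D^2$. So $E$ equals, in $\Gamma$, a sum of at most $LD^2$ such differences. By the triangle inequality, translation by $E$ moves the law of $\bar C$ by at most $LD^2/\sqrt R\le0.01$. Averaging over $E$ completes the proof. ∎

## 5 Real Summation and Population Estimates

*Proof of Theorem 3.* Take $A=1$, choose $s$ as in the proof of Theorem 2, and let $g=\lfloor\sqrt d\rfloor$. Each user rounds $gx_i$ at random to an adjacent integer $y_i$ with $\mathbb Ey_i=gx_i$. The users run the protocol of Theorem 10 on the $y_i$, and the analyzer divides its result by $g$.

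Privacy follows by averaging over the roundings, and the output is unbiased. We have $\operatorname{Var}y_i\le gx_i$ and $\mathbb Ey_i^2\le g^2x_i$. By (2) and the law of total variance, the output has variance at most
$$\Big(\frac1g+\eta\Big)S+(1+\eta)\frac{\sigma^2(\epsilon/g)}{g^2}\le o(1)\cdot S+(1+o(1))\frac2{\epsilon^2}.\qquad∎$$

*Proof of Corollary 6.* For the upper bound, output $\hat S/n$ in the protocol of Theorem 2. For $\theta\le1/2$, the mean squared error is at most
$$\frac{\theta(1-\theta)}n+\frac{\eta\theta}n+\frac{(1+\eta)\sigma^2(\epsilon)}{n^2}\le(1+2\eta)\mathcal E(\theta).$$

For the lower bound, suppose a protocol outputs $\hat\theta$ with mean squared error at most $\rho\,\mathcal E(\theta)$ on $[0,1/2]$, where $\rho\ge1$. Modify it so that each user first keeps its bit with probability $q=1/100$ and otherwise replaces it by 0. The new protocol is $\epsilon$-DP and has the same communication. Let it output $\hat S=n\hat\theta/q$.

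Fix an input with $S$ ones and put $\theta=qS/n$. The bound $\mathrm{SD}(\mathrm{Bin}(t,r),\mathrm{Poi}(tr))\le r$ of [BH84] shows that $\mathrm{Bin}(S,q)$ and $\mathrm{Bin}(n,\theta)$ are within $0.02$. The law of a view depends only on the number of ones. So the new view is within $0.02$ of the original protocol's view on i.i.d. $\mathrm{Ber}(\theta)$ inputs.

Under the latter, $\mathbb E(\hat S-S)^2=O_\epsilon(\rho(S+1))$. By Markov's inequality, the new protocol satisfies $|\hat S-S|\le S/2+O_\epsilon(\rho)$ with probability at least $3/4-0.02$. Observation 9 turns it into an $O_\epsilon(\rho)$-approximation, and Theorem 4 applies. ∎

## 6 Conclusion and Open Questions

For fixed $\epsilon$, matching the Laplace mechanism up to sampling error takes $(1\pm o(1))\log\log n$ bits per user in the pure shuffled model. Several questions remain.

- What is the right dependence on $\epsilon$ when $\epsilon\to0$ with $n$? Our threshold $s_0$ grows at least like $1/\epsilon$. Do $O(\log\log n+\log(1/\epsilon))$ bits suffice for error $O(\sqrt S+1/\epsilon)$?
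- Our protocol sends about $\log\log n/\log\log\log n$ messages. Can a constant number of messages achieve the same accuracy with $O(\log\log n)$ bits in total?
- Does Theorem 4, with its leading constant, extend to user-specific randomizers and to public coins?
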